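# A single-copy second-order term in the generalised quantum Sanov's theorem for full-rank entangled states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalised quantum Sanov's theorem of Lami, Berta, and Regula identifies the reverse relative entropy of entanglement as the optimal error exponent of two tasks: telling $n$ copies of an entangled state apart from all separable states, and distilling a fixed number of ebits with non-entangling operations. Here we determine the next term of the expansion for every full-rank entangled state of a finite-dimensional bipartite system. It is a Gaussian $\sqrt n$ term, governed by a relative entropy variance evaluated on a single copy. The main ingredient is a one-sided central limit theorem for an entanglement witness measured on correlated separable states. For states of any rank with finite exponent, we determine the correction up to constant factors and an additive $O(\sqrt n)$, again from a single copy. It has order $n^{3/4}$ for certain two-qubit states of rank two, so the full-rank assumption cannot be dropped. We also show that the axioms behind the first-order theorem do not imply the Gaussian law.

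## I. Introduction

Asymptotic problems in entanglement theory usually lead to regularised formulas, which involve optimisations over arbitrarily many copies of a state. Lami, Berta, and Regula [1] found an exception. Consider tests that recognise every separable state with probability at least $1-\varepsilon$. The least probability that such a test mistakes $\rho^{\otimes n}$ for a separable state decays exponentially, and the exponent is the reverse relative entropy of entanglement [2] of one copy of $\rho$. The same number governs the error of distillation under non-entangling operations.

This theorem fixes the error only up to a factor $e^{o(n)}$. In particular, it does not show the price of a stricter threshold $\varepsilon$, or of asking for more ebits. For two i.i.d. hypotheses that price is the Gaussian second-order term of Li [3] and of Tomamichel and Hayashi [4]. A separable state, however, can be arbitrarily entangled within each laboratory, so the usual central limit theorem does not apply to it.

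Related work has developed the subject in other directions. Lami [5] computed the first-order exponent when $\rho^{\otimes n}$ is replaced by a composite i.i.d. or arbitrarily varying hypothesis. Bergh and LaRacuente [6] treated two general correlated families, also at first order. Hayashi and Ito [7] gave finite-size bounds in terms of many-copy Rényi divergences. Fang and Hayashi [8] and Lin, Li, and Fang [9] expressed the trade-off between the two exponents through regularised quantities. Grinko and Lami [10] obtained finite-size bounds in the opposite, Stein, regime. To our knowledge, the second-order term of the theorem of [1] has not been determined, and neither has its rate of convergence for rank-deficient states.

Our main result gives the second-order term for all full-rank entangled states. It equals that of the test against independent copies of the closest separable state. For such states, correlations between the copies do not help a separable source even on the scale of statistical fluctuations. Our second result controls the convergence for states of any rank, where the correction can be much larger than $\sqrt n$.

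## II. Entanglement testing and distillation

### A. Setting of entanglement testing

All systems are finite dimensional and all logarithms are natural. Let $\mathcal F_n$ be a closed convex set of 'free' states on $n$ copies of a system. Our main examples are the sets $\mathcal S_{A^n:B^n}$ of separable states and the sets of states with positive partial transpose (PPT) across the same cut. The figure of merit is

$$
D_H^\varepsilon(\mathcal F_n\|\rho^{\otimes n}):=-\log\min\big\{\operatorname{Tr}T\rho^{\otimes n}:\ 0\le T\le \mathbb 1,\ \operatorname{Tr}T\sigma\ge1-\varepsilon\ \ \forall\sigma\in\mathcal F_n\big\}.
$$

By the minimax theorem, it equals $\min_{\sigma\in\mathcal F_n}D_H^\varepsilon(\sigma\|\rho^{\otimes n})$.

We use the following axioms, numbered as in [1]. Both separable and PPT states satisfy them [1].

- **Axioms 1–5** (Brandão–Plenio). Each $\mathcal F_n$ is closed and convex, $\mathcal F_1$ contains a full-rank state, and the family is closed under partial traces, tensor products, and permutations of the copies.
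- **Axiom 6′.** For each $k$ there is $r_k\in(0,1]$ with the following property. If $\sigma\in\mathcal F_{k+n}$ and $M$ is a Hermitian operator on $k$ copies with $\|M-\mathbb 1\|_\infty\le r_k$, then $\operatorname{Tr}_{1\dots k}[(M\otimes\mathbb 1)\sigma]$ is a non-negative multiple of a state in $\mathcal F_n$.

Write $D(\sigma\|\rho)=\operatorname{Tr}\sigma(\log\sigma-\log\rho)$. Under these axioms, the theorem of [1] states that for all $\varepsilon\in(0,1)$

$$
\lim_{n\to\infty}\frac1nD_H^\varepsilon(\mathcal F_n\|\rho^{\otimes n})=D_\star:=\min_{\sigma\in\mathcal F_1}D(\sigma\|\rho). \tag{1}
$$

### B. Connection with entanglement distillation

Let $\mathrm{err}(n,m)$ be the least infidelity with which a non-entangling channel converts $\rho^{\otimes n}$ into $m$ ebits. The proof of [1, Lemma 1] shows that, for all $n,m\ge1$,

$$
-\log\mathrm{err}(n,m)=D_H^{2^{-m}}(\mathcal S_{A^n:B^n}\|\rho^{\otimes n}). \tag{2}
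$$

Any refinement of (1) therefore applies to both tasks.

## III. A second-order generalised quantum Sanov's theorem

If $\rho\notin\mathcal F_1$ has full rank, the minimum in (1) is attained at a unique state $\sigma_\star$, which also has full rank (Supplementary Note A). Define

$$
W:=\log\sigma_\star-\log\rho-D_\star\mathbb 1,\qquad V_\star:=\operatorname{Tr}\sigma_\star W^2>0. \tag{3}
$$

Let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *Let $(\mathcal F_n)_n$ be the separable states or the PPT states of a bipartite system, and let $\rho\notin\mathcal F_1$ have full rank. Then for every $\varepsilon\in(0,1)$*

$$
D_H^\varepsilon(\mathcal F_n\|\rho^{\otimes n})=nD_\star+\sqrt{nV_\star}\,\Phi^{-1}(\varepsilon)+o(\sqrt n). \tag{4}
$$

*The expansion also holds, with remainder $o\big(\sqrt{n\log(1/\varepsilon_n)}\big)$, for thresholds $\varepsilon_n\to0$ such that $\log(1/\varepsilon_n)=o(n)$.*

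Through (2), this gives the cost in output quality of distilling any sublinear number of ebits.

**Corollary 2.** *For every full-rank entangled state and every sequence of integers $1\le m_n=o(n)$,*

$$
-\log\mathrm{err}(n,m_n)=nD_\star+\sqrt{nV_\star}\,\Phi^{-1}(2^{-m_n})+o(\sqrt{n\,m_n}).
$$

For example, a two-qubit isotropic state with fidelity $F\in(\frac12,1)$ has $D_\star=-\frac12\log\big(4F(1-F)\big)$ and $V_\star=\frac14\log^2\frac F{1-F}$.

A new effect appears when $\rho$ is rank deficient. A free source can put weight of order $1/n$ per copy outside the support of $\rho$ and still escape detection with constant probability. To measure what it gains, let $P$ be the support projector of $\rho$. Define the *leakage* $u(\sigma):=\operatorname{Tr}\sigma(\mathbb 1-P)$ and the compressed state $\sigma_P:=P\sigma P/(1-u(\sigma))$. For $D_\star<\infty$ put

$$
\Delta(u):=\max\big\{(1-u(\sigma))\big(D_\star-D(\sigma_P\|\rho)\big):\ \sigma\in\mathcal F_1,\ u(\sigma)\le u\big\}, \tag{5}
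$$

where the objective is read as zero if $u(\sigma)=1$. This single-copy function tends to zero as $u\to0$.

**Theorem 3.** *Let $(\mathcal F_n)_n$ satisfy Axioms 1–5 and 6′, let $\rho$ be any state with $D_\star<\infty$, and let $\varepsilon\in(0,1)$. There are constants $c,C>0$, depending on $(\mathcal F_n)_n$, $\rho$ and $\varepsilon$, such that for all $n$*

$$
c\,n\Delta(1/n)-C\sqrt n\ \le\ nD_\star-D_H^\varepsilon(\mathcal F_n\|\rho^{\otimes n})\ \le\ C\,n\Delta(1/n)+C\sqrt n. \tag{6}
$$

The proof does not use (1), so it also gives a new derivation of that result.

Finally, Theorem 1 extends neither to all states nor to all families that obey the axioms.

**Proposition 4.**

*(a) For every $k\ge2$ there is a state $\rho$ of rank $k$ on $\mathbb C^2\otimes\mathbb C^k$, with $D_\star<\infty$, such that for every $\varepsilon\in(0,1)$*

$$
nD_\star-D_H^\varepsilon(\mathcal S_{A^n:B^n}\|\rho^{\otimes n})=\Theta\big(n^{1-1/(2k)}\big).
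$$

*(b) There are a family $(\mathcal F_n)_n$ satisfying Axioms 1–5 and 6′ and a full-rank state $\rho\notin\mathcal F_1$ for which (4) fails at $\varepsilon=1/2$.*

## IV. Discussion

For full-rank entangled states, the single-letter character of the exponent in [1] persists at second order. One convex optimisation, the one defining $\sigma_\star$, determines both coefficients in (4).

The two coefficients hold for different reasons. The first follows from axioms shared by many resource theories. By Proposition 4(b) the second does not, and for separable states our proof uses the decomposition into products between the two laboratories.

Proposition 4(a) shows that no bound $O(n^{1-\kappa})$ on the correction, with a fixed $\kappa>0$, holds for all states in all dimensions. We do not determine the leading constant of the correction for rank-deficient states. We also leave open whether the remainder in (4) is $O(\log n)$, as it is for two i.i.d. hypotheses.

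## V. Methods

This section outlines the proof of (4) and the origin of the ideas it uses. Complete proofs are in the Supplementary Information.

### A. Fluctuations of an entanglement witness

Hayashi and Ito [7, Theorem 3] observed that $W$ is an entanglement witness. Thus $\widehat W=n^{-1/2}\sum_jW_j$ has non-negative mean on every separable state. We need more: on separable states that locally resemble $\sigma_\star$, its lower tail must be asymptotically no heavier than that of a centred Gaussian of variance $V_\star$.

We first show that every limiting law of $\widehat W$ is a mixture of translates of this Gaussian. Following McLeish [11], we work with products $\prod_j(1+itW_j/\sqrt n)$, which divide the Gaussian factor out of the characteristic function. On a product state, the main fluctuating part of $\widehat W$ is an inner product of two independent random vectors, one from each laboratory. Independence allows us to remove all but $o(n)$ directions from this inner product.

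This step is inspired by the work of Chakrabarti and Regev on the Gap-Hamming problem [12]; see also [13]. They showed that most projections of a large set in Gaussian space are close to mixtures of translated normal variables.

We then show that all the translations are non-negative. Here we use the conditioning argument of Piani [14], which also underlies the multiplicativity of separable measurement operators in [15].

### B. From the witness to a test

The log-likelihood ratio is a difference of two non-commuting observables. We measure the first with a pointer of small width, and then measure the second. Their commutator has zero mean in $\sigma_\star$, so the disturbance is negligible, as familiar from non-commutative central limit theorems [16].

To reach arbitrary free states, we first measure about $n^{1/3}$ copies. After this de Finetti-type step, the remaining copies obey a law of large numbers. If its limit differs from $\sigma_\star$, a first-order test for almost i.i.d. sources, of the kind studied in [6, 17], already achieves an exponent larger than $D_\star$.

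---

# Supplementary Information

## A. Notation and finite-size bounds

### 1. Notation and the witness

One copy has dimension $d$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Constants $C$ do not depend on $n$ and may change from line to line. For a single-copy observable $X$, let $X_j$ be $X$ acting on copy $j$, and put

$$
\overline X:=\frac1n\sum_{j=1}^nX_j,\qquad \widehat X:=\frac1{\sqrt n}\sum_{j=1}^nX_j .
$$

An informationally complete POVM $(N_y)_y$ has a *dual frame*: Hermitian operators $R_y$ with $\sum_y\operatorname{Tr}[N_yX]\,R_y=X$ for all $X$.

Let $\rho\notin\mathcal F_1$ have full rank. The minimiser $\sigma_\star$ is unique because the entropy is strictly concave. If it were singular, mixing it with a full-rank free state would lower the objective with slope $-\infty$. Hence $\sigma_\star>0$. Differentiating along segments that start at $\sigma_\star$ gives, as in [7],

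$$
\operatorname{Tr}\sigma W\ge0\quad\forall\sigma\in\mathcal F_1,\qquad \operatorname{Tr}\sigma_\star W=0. \tag{A1}
$$

Finally, $V_\star=0$ would force $W=0$ and hence $\sigma_\star=\rho$. So $V_\star>0$.

### 2. Bounds from a single copy

Set $r:=r_1$, $\ell:=\log(1/\varepsilon)$, and $h(M):=\max_{\sigma\in\mathcal F_1}\operatorname{Tr}\sigma M$. Negative powers and logarithms are taken on supports.

**Lemma 5.** *Assume Axioms 1–5 and 6′, and let $M$ be Hermitian with $\|M-\mathbb 1\|\le r$.*

*(a) $\operatorname{Tr}\sigma M^{\otimes n}\le h(M)^n$ for all $\sigma\in\mathcal F_n$.*

*(b) If $M\ge\rho^{s/2}\tau^{-s}\rho^{s/2}$ for some $s>0$ and some state $\tau$ with the same support as $\rho$, then*

$$
D_H^\varepsilon(\mathcal F_n\|\rho^{\otimes n})\ge-\frac ns\log h(M)-\frac\ell s .
$$

**Proof.** (a) By Axiom 6′, $\operatorname{Tr}_1[(M\otimes\mathbb 1)\sigma]=\lambda\sigma'$ with $\sigma'\in\mathcal F_{n-1}$. The first marginal of $\sigma$ is free, so $0\le\lambda\le h(M)$. Induction on $n$ gives the claim.

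(b) Let $\alpha=1/(1+s)$ and $\sigma\in\mathcal F_n$. Write $\rho_n=\rho^{\otimes n}$, $\tau_n=\tau^{\otimes n}$, and $Q=\operatorname{Tr}\sigma^\alpha\rho_n^{1-\alpha}$. If $Q=0$ the two states are orthogonal and there is nothing to prove.

The inequality of [18] provides, for each $\mu>0$, a test $T$ with

$$
\operatorname{Tr}\sigma(\mathbb 1-T)+\mu\operatorname{Tr}\rho_nT\le\mu^{1-\alpha}Q .
$$

Choose $\mu$ so that the right-hand side equals $\varepsilon$. Then $\operatorname{Tr}\sigma T\ge1-\varepsilon$ and $\operatorname{Tr}\rho_nT\le\varepsilon/\mu=(Q^{1/\alpha}/\varepsilon)^{1/s}$.

Put $Y=\rho_n^{s/2}\sigma\rho_n^{s/2}$, and take matrix elements in an eigenbasis of $\tau_n$. The Araki–Lieb–Thirring inequality [19], concavity of $t^\alpha$, and Hölder's inequality give, in this order,

$$
Q\le\operatorname{Tr}Y^\alpha\le\sum_iY_{ii}^\alpha\le(\operatorname{Tr}Y\tau_n^{-s})^\alpha .
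$$

By (a), $\operatorname{Tr}Y\tau_n^{-s}\le\operatorname{Tr}\sigma M^{\otimes n}\le h(M)^n$. This bounds $D_H^\varepsilon(\sigma\|\rho_n)$ as claimed, for every $\sigma\in\mathcal F_n$. ∎

**Proposition 6.** *Assume Axioms 1–5 and 6′, and let $\rho\notin\mathcal F_1$ have full rank. There is $C$ such that for all $n$ and all $\varepsilon\in(0,1)$*

$$
D_H^\varepsilon(\mathcal F_n\|\rho^{\otimes n})\ge nD_\star-\sqrt{2nV_\star\ell}-C\ell .
$$

**Proof.** Take the state $\tau\propto\exp(\log\sigma_\star+sW^2/2)$, so that $\log\tau=\log\sigma_\star+\frac s2(W^2-V_\star)+O(s^2)$. Expanding to second order in $s$,

$$
M:=\rho^{s/2}\tau^{-s}\rho^{s/2}=e^{s(\log\rho-\log\tau)}+O(s^3)=e^{-sD_\star}\Big(\mathbb 1-sW+\frac{s^2}2V_\star\mathbb 1\Big)+O(s^3).
$$

For $s$ at most some $s_0>0$ we have $\|M-\mathbb 1\|\le r$, and (A1) gives $\log h(M)\le-sD_\star+s^2V_\star/2+Cs^3$. Lemma 5(b) yields

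$$
D_H^\varepsilon(\mathcal F_n\|\rho^{\otimes n})\ge nD_\star-\frac{nsV_\star}2-Cns^2-\frac\ell s .
$$

Choose $s=\sqrt{2\ell/(nV_\star)}$ if this is at most $s_0$. Otherwise $\ell>nV_\star s_0^2/2$, and for large $C$ the claim follows from $D_H^\varepsilon\ge0$. ∎

## B. A one-sided central limit theorem for the witness

In Notes B and C we work under the assumptions of Theorem 1.

### 1. A key tool: the Gaussian factor lemma

**Lemma 7.** *There is $C$, depending only on $W$ and the local dimensions, with the following property. Let $\sigma\in\mathcal F_n$, $w:=\operatorname{Tr}\sigma\overline W\ge0$, and $\delta\in(0,1)$. Then there is a probability measure $\nu$ on $\mathbb R$ such that, for all real $t$,*

$$
\left|\operatorname{Tr}\Big[\sigma\Big(\mathbb 1+\frac{it}{\sqrt n}W\Big)^{\otimes n}\Big]-\int e^{ity}\,d\nu(y)\right|\le Ce^{Ct^2}\Big(\delta^{1/4}+\frac w{\delta^2}\Big). \tag{B1}
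$$

**Proof.** Write $s=t/\sqrt n$. For real $a_j$ and $A=\sum_ja_j^2$, the bound $|1+ia-e^{ia}|\le a^2/2$ and telescoping give

$$
\Big|\prod_j(1+ia_j)\Big|\le e^{A/2},\qquad\Big|\prod_j(1+ia_j)-e^{i\sum_ja_j}\Big|\le\frac A2\,e^{A/2}. \tag{B2}
$$

*PPT states.* By (A1) and cone duality, $W=W_0+Q^\Gamma$ with $W_0,Q\ge0$, where $\Gamma$ is the partial transposition. Since $\operatorname{Tr}\sigma_\star W=0$ and $\sigma_\star>0$ is PPT, we have $W_0=0$.

Let $q_j\ge0$ be the outcomes of measuring $Q$ on each copy of the state $\sigma^\Gamma$. The trace in (B1) equals $\mathbb E\prod_j(1+isq_j)$, and $\sum_j\mathbb Eq_j^2\le\|Q\|nw$. By (B2), we can take $\nu$ to be the law of $n^{-1/2}\sum_jq_j$.

*Separable states.* The right-hand side of (B1) is affine in $\sigma$, and probability measures can be averaged. We may therefore assume $\sigma=\psi_{A^n}\otimes\phi_{B^n}$.

Write $W(X,Y):=\operatorname{Tr}W(X\otimes Y)$, which is non-negative for $X,Y\ge0$ by (A1). Let $\psi_j,\phi_j$ be the marginals on $A_j,B_j$, and set $w_j=W(\psi_j,\phi_j)$. Then $\sum_jw_j=nw$.

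**Step 1: the witness is small on the likely subspaces.** Let $E_j$ and $F_j$ be the spectral projectors of $\psi_j$ and $\phi_j$ for the eigenvalues that are at least $\delta$. Then

$$
\operatorname{Tr}\psi_jE_j^\perp\le d\delta,\qquad\operatorname{Tr}\phi_jF_j^\perp\le d\delta,\qquad W(E_j,F_j)\le w_j/\delta^2, \tag{B3}
$$

the last because $E_j\le\psi_j/\delta$ and $F_j\le\phi_j/\delta$. Split each Hermitian operator $X$ on $A_j$ into

$$
X^{(0)}=E_jXE_j,\qquad X^{(1)}=E_jXE_j^\perp+E_j^\perp XE_j,\qquad X^{(2)}=E_j^\perp XE_j^\perp .
$$

Split operators on $B_j$ in the same way, using $F_j$.

For $0\le Y\le F_j$, the operator $L=\operatorname{Tr}_B[W(\mathbb 1\otimes Y)]$ is positive semidefinite. Hence

$$
\|LE_j\|_2^2\le\|L\|\operatorname{Tr}LE_j\le Cw_j/\delta^2 .
$$

Every $Y^{(0)}$ with $\|Y\|\le1$ is a difference of two operators lying between $0$ and $F_j$. The same argument applies with the parties exchanged. Thus, for Hermitian $X,Y$ of norm at most one,

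$$
|W(X^{(0)},Y^{(0)})|+|W(X^{(1)},Y^{(0)})|+|W(X^{(0)},Y^{(1)})|\le C\sqrt{w_j}/\delta. \tag{B4}
$$

**Step 2: adapted estimators.** Fix an informationally complete POVM $(N_y)_y$ on $A$, with dual frame $(R_y)_y$. On $A_j$, Alice performs the following POVM and records the Hermitian matrix $\xi_j$ attached to her outcome.

| POVM element | value of $\xi_j$ |
|---|---|
| $\frac12N_y$ | $2\big(R_y^{(0)}+R_y^{(1)}\big)$ |
| $\frac12N_y^{(2)}$ | $2R_y^{(2)}$ |
| $\frac12E_j$ | $0$ |

On any input state $\theta$, the first row contributes $\theta^{(0)}+\theta^{(1)}$ to the mean of $\xi_j$, and the second contributes $\theta^{(2)}$. So $\xi_j$ is an unbiased estimator of the input. Moreover $\|\xi_j\|\le C$, and $\Pr[\xi_j^{(2)}\ne0]\le d\delta$ by (B3).

Bob obtains $\zeta_j$ in the same way. His outcomes are jointly independent of Alice's. Put $X_j=W(\xi_j,\zeta_j)$; in the rest of this proof $X_j$ denotes this real random variable. Expanding the product and using unbiasedness,

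$$
\operatorname{Tr}\big[\sigma(\mathbb 1+isW)^{\otimes n}\big]=\mathbb E\prod_j(1+isX_j). \tag{B5}
$$

Regard $x_j:=\xi_j^{(1)}$ and $y_j:=\operatorname{Tr}_B[W(\mathbb 1\otimes\zeta_j^{(1)})]$ as bounded vectors in the real Euclidean space $\mathcal K$ of Hermitian operators on $A$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Hilbert–Schmidt product and norm, both on $\mathcal K$ and on $\mathcal K^n$.

Expand $X_j$ into nine blocks. The block $(1,1)$ is $\langle x_j,y_j\rangle$, and three others are covered by (B4). The remaining five contain an index $2$, so they are bounded and vanish outside an event of probability $2d\delta$. Therefore

$$
X_j=\langle x_j,y_j\rangle+e_j,\qquad\mathbb Ee_j^2\le C(\delta+w_j/\delta^2). \tag{B6}
$$

**Step 3: few directions are predictable.** Let $\bar x_j$ be the conditional mean of $x_j$ given all of Alice's outcomes except the $j$th. Let $\bar y_j$ be the conditional mean of $y_j$ given Bob's first $j-1$ outcomes.

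By unbiasedness, $\bar x_j=\theta^{(1)}$, where $\theta$ is the conditional state of $A_j$, and $\mathbb E\theta=\psi_j$. Every state satisfies $\|\theta^{(1)}\|_2^2\le2\operatorname{Tr}\theta E_j^\perp$, because $|\theta_{ab}|^2\le\theta_{aa}\theta_{bb}$. The same reasoning applies to Bob. By (B3),

$$
\mathbb E|\bar x_j|^2\le C\delta,\qquad\mathbb E|\bar y_j|^2\le C\delta. \tag{B7}
$$

Collect these variables into vectors $\bar x,y,\bar y\in\mathcal K^n$. The matrix $\Sigma=\mathbb E[\bar x\bar x^{\mathsf T}]$ has trace at most $C\delta n$. Let $\Pi$ be its spectral projector for the eigenvalues above $\sqrt\delta$. It is deterministic and has rank at most $C\sqrt\delta\,n$.

Set $v=(\mathbb 1-\Pi)y$. This vector depends only on Bob's outcomes, and $|v|^2\le Cn$. Independence of the two parties gives

$$
\mathbb E\langle\bar x,v\rangle^2=\mathbb E\langle v,\Sigma v\rangle\le C\sqrt\delta\,n. \tag{B8}
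$$

The blocks of $y-\bar y$ are bounded martingale differences. Its second-moment matrix is thus block diagonal, with norm at most $C$. Together with (B7), this gives

$$
\mathbb E|\Pi y|^2\le2\,\mathbb E|\Pi(y-\bar y)|^2+2\,\mathbb E|\bar y|^2\le C\operatorname{rank}\Pi+C\delta n\le C\sqrt\delta\,n. \tag{B9}
$$

**Step 4: the other directions can be removed.** For $\lambda\in[0,1]$ define

$$
X_j(\lambda)=X_j-\lambda\langle x_j,v_j\rangle,\qquad U(\lambda)=\prod_j\big(1+isX_j(\lambda)\big).
$$

Let $U_j$ be the same product without its $j$th factor. We have $|X_j(\lambda)|\le C(1+|v_j|)$. Hence $\sum_jX_j(\lambda)^2\le Cn$ for all outcomes, and $|U|,|U_j|\le e^{Ct^2}$ by (B2).

Neither $v_j$ nor $U_j$ involves Alice's $j$th outcome. Conditioning on all the other outcomes therefore replaces $x_j$ with $\bar x_j$. Using also $U_j=U-isX_j(\lambda)U_j$, we obtain

$$
\begin{aligned}
\frac d{d\lambda}\mathbb EU&=-is\sum_j\mathbb E\big[\langle\bar x_j,v_j\rangle U_j\big]\\
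&=-is\,\mathbb E\big[\langle\bar x,v\rangle U\big]-s^2\sum_j\mathbb E\big[\langle\bar x_j,v_j\rangle X_j(\lambda)U_j\big].
\end{aligned}
$$

By (B8), the first term has modulus at most $C|t|e^{Ct^2}\delta^{1/4}$. By independence and (B7), the second has modulus at most

$$
Cs^2e^{Ct^2}\sum_j\mathbb E|\bar x_j|\ \mathbb E\big[|v_j|(1+|v_j|)\big]\le Ct^2e^{Ct^2}\sqrt\delta .
$$

Integrating over $\lambda$ gives

$$
|\mathbb EU(0)-\mathbb EU(1)|\le Ce^{Ct^2}\delta^{1/4}. \tag{B10}
$$

Finally, $X_j(1)=\langle x_j,(\Pi y)_j\rangle+e_j$. By (B6) and (B9),

$$
\frac1n\sum_j\mathbb EX_j(1)^2\le C\big(\sqrt\delta+w/\delta^2\big).
$$

Let $\nu$ be the law of $n^{-1/2}\sum_jX_j(1)$, which does not depend on $t$. By (B2), its characteristic function differs from $\mathbb EU(1)$ by at most $Ce^{Ct^2}(\sqrt\delta+w/\delta^2)$. Combining this with (B5) and (B10) proves (B1). ∎

### 2. The lower tail

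Consider a sequence of states $\omega_n\in\mathcal F_n$, where $n$ ranges over an infinite set of integers. We call it *concentrated at $\tau$* if

$$
\operatorname{Tr}\big[\omega_n(\overline X-\operatorname{Tr}\tau X)^2\big]\to0\quad\text{for every Hermitian }X.
$$

The averaged single-copy marginals then converge to $\tau$, so $\tau\in\mathcal F_1$.

**Proposition 8.** *Let $\omega_n\in\mathcal F_n$ be concentrated at $\sigma_\star$, and let $\mu_n$ be the law of $\widehat W$ in the state $\omega_n$. Then for every real $x$*

$$
\limsup_n\mu_n\big((-\infty,x]\big)\le\Phi\big(x/\sqrt{V_\star}\big).
$$

**Proof.** Measure $W$ on every copy, with outcomes $a_j$. Set $S_n=n^{-1/2}\sum_ja_j$, which has law $\mu_n$, and $Q_n=n^{-1}\sum_ja_j^2$. Then $Q_n\le\|W\|^2$, and $Q_n\to V_\star$ in probability by concentration. For fixed $z\in\mathbb C$, uniformly over the outcomes,

$$
\prod_j\Big(1+\frac{za_j}{\sqrt n}\Big)=e^{zS_n-z^2Q_n/2}\big(1+O(n^{-1/2})\big). \tag{B11}
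$$

Since $\operatorname{Tr}\omega_n\overline W\to0$, we can choose $\delta_n\to0$ so that the right-hand side of (B1) tends to zero. Let $\nu_n$ be the measures given by Lemma 7. Taking $z=it$ in (B11) shows that, for all real $t$,

$$
\int e^{ity}\,d\mu_n(y)-e^{-V_\star t^2/2}\int e^{ity}\,d\nu_n(y)\to0. \tag{B12}
$$

Pass to a subsequence that attains the limit superior, and along which $\mu_n$ and $\nu_n$ converge vaguely to sub-probability measures $\mu$ and $\nu$. Let $\gamma$ be the centred Gaussian law of variance $V_\star$. For $\varphi\in C_c^\infty(\mathbb R)$, Fourier inversion, (B12), and dominated convergence give

$$
\int\varphi\,d\mu_n-\int(\varphi*\gamma)\,d\nu_n\to0 .
$$

The function $\varphi*\gamma$ vanishes at infinity, so $\mu=\nu*\gamma$.

Now fix $t>0$. For large $n$, Lemma 5(a) applies to $M=\mathbb 1-tW/\sqrt n$, and $h(M)\le1$ by (A1). Taking $z=-t$ in (B11) gives

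$$
\mathbb E\,e^{-tS_n-t^2Q_n/2}\le1+o(1). \tag{B13}
$$

Insert a continuous, compactly supported cutoff in $S_n$, let $n\to\infty$, and then remove the cutoff. This gives $\int e^{-ty}d\mu\le e^{V_\star t^2/2}$. Since $\mu=\nu*\gamma$, it follows that $\int e^{-ty}d\nu\le1$. As $t>0$ is arbitrary, $\nu$ is supported on $[0,\infty)$.

Inequality (B13) at $t=1$ also shows that $\int e^{-y}d\mu_n$ is bounded, so no mass escapes to $-\infty$. Since $\mu$ has no atoms,

$$
\lim_n\mu_n\big((-\infty,x]\big)=\int\Phi\Big(\frac{x-y}{\sqrt{V_\star}}\Big)\,d\nu(y)\le\Phi\Big(\frac x{\sqrt{V_\star}}\Big).\qquad∎
$$

## C. Proof of the second-order theorem

### 1. Easy part

For full-rank states $\sigma\ne\rho$, write $D=D(\sigma\|\rho)$ and $V=\operatorname{Tr}\sigma(\log\sigma-\log\rho-D)^2$. By [3, 4], for fixed $\varepsilon\in(0,1)$,

$$
D_H^\varepsilon(\sigma^{\otimes n}\|\rho^{\otimes n})=nD+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+O(\log n).
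$$

By [20, 21], if $\ell_n=\log(1/\varepsilon_n)\to\infty$ and $\ell_n=o(n)$, then

$$
D_H^{\varepsilon_n}(\sigma^{\otimes n}\|\rho^{\otimes n})=nD-\sqrt{2nV\ell_n}+o\big(\sqrt{n\ell_n}\big).
$$

We have $\sigma_\star^{\otimes n}\in\mathcal F_n$ and $\Phi^{-1}(\varepsilon_n)\sim-\sqrt{2\ell_n}$. These two results therefore give both upper bounds in Theorem 1.

For $\varepsilon_n\to0$, Proposition 6 gives the matching lower bound, since $\ell_n=o(\sqrt{n\ell_n})$. It remains to prove the lower bound in (4) at fixed $\varepsilon$.

### 2. Tests for concentrated sequences

For a state $\omega$ on $n$ copies, define

$$
\alpha(\omega,\lambda):=\min\big\{\operatorname{Tr}\omega(\mathbb 1-T):\ 0\le T\le\mathbb 1,\ \operatorname{Tr}\rho^{\otimes n}T\le e^{-\lambda}\big\}.
$$

This is non-decreasing in $\lambda$.

**Lemma 9.** *If $\omega_n\in\mathcal F_n$ is concentrated at some state $\tau$, then for every real $x$*

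$$
\limsup_n\alpha\big(\omega_n,nD_\star+x\sqrt n\big)\le\Phi\big(x/\sqrt{V_\star}\big).
$$

**Proof.** Let $H=-\log\rho$, and let $\Omega$ be a unit vector purifying $\omega_n$. All operators act trivially on the purifying system.

*Case $\tau\ne\sigma_\star$.* Here $D(\tau\|\rho)>D_\star$. Mixing $\tau$ with a small amount of the maximally mixed state gives a state $e^{-G}>0$ and some $\eta>0$ with $\operatorname{Tr}\tau(H-G)\ge D_\star+3\eta$.

Let $P_1$ and $P_2$ be the spectral projectors $\{\overline H\ge\operatorname{Tr}\tau H-\eta\}$ and $\{\overline G\le\operatorname{Tr}\tau G+\eta\}$. The test $T=P_1P_2P_1$ satisfies

$$
\operatorname{Tr}\rho^{\otimes n}T\le e^{-n(\operatorname{Tr}\tau H-\eta)}\operatorname{Tr}P_2\le e^{-n(\operatorname{Tr}\tau(H-G)-2\eta)}\le e^{-n(D_\star+\eta)}.
$$

By Chebyshev's inequality, $\|\Omega-P_i\Omega\|\to0$ for $i=1,2$. Hence $\operatorname{Tr}\omega_nT\to1$, and the limit superior is zero.

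*Case $\tau=\sigma_\star$.* Let $G=-\log\sigma_\star$, so that $\widehat W=\widehat H-\widehat G-D_\star\sqrt n$. We make the following choices, in order:

- numbers $x'$ and $x''$ with $x<x'<x''$;
- a smooth function $g:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,x']$ and to $1$ on $[x'',\infty)$;
- a number $\eta\in(0,x'-x)$;
- a smooth real function $f$ supported in $[-\eta,\eta]$, with $\int f^2=1$.

Define an isometry $J$ into the vector-valued square-integrable functions of $q\in\mathbb R$ by $(Jv)(q)=f(q-\widehat H)v$. Let $Z$ be the self-adjoint operator of multiplication by $q-\widehat G-D_\star\sqrt n$. Our test is

$$
T=J^\dagger g(Z)J=\int f(q-\widehat H)\,g\big(q-\widehat G-D_\star\sqrt n\big)\,f(q-\widehat H)\,dq .
$$

*The error on $\rho^{\otimes n}$.* Since $\rho^{\otimes n}=e^{-\sqrt n\widehat H}$,

$$
f(q-\widehat H)^2\rho^{\otimes n}\le\|f\|_\infty^2\,e^{-\sqrt n(q-\eta)}\mathbb 1 .
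$$

Since $g(y)\le e^{\sqrt n(y-x')}$ and $\operatorname{Tr}e^{-\sqrt n\widehat G}=1$,

$$
\operatorname{Tr}g\big(q-\widehat G-D_\star\sqrt n\big)\le e^{\sqrt n(q-x')-nD_\star}.
$$

The integrand vanishes outside an interval of length $O(\sqrt n)$. For large $n$ we therefore have

$$
\operatorname{Tr}\rho^{\otimes n}T\le O(\sqrt n)\,e^{-nD_\star-(x'-\eta)\sqrt n}\le e^{-nD_\star-x\sqrt n}.
$$

*The error on $\omega_n$.* The operator $R=ZJ-J\widehat W$ acts as

$$
(Rv)(q)=(q-\widehat H)f(q-\widehat H)v-[\widehat G,f(q-\widehat H)]v .
$$

The first term has norm at most $\eta\|v\|$. By Plancherel's theorem, the squared norm of the second is

$$
\int|\tilde f(p)|^2\,\big\|\big(e^{ip\widehat H}\widehat Ge^{-ip\widehat H}-\widehat G\big)v\big\|^2\,dp,
$$

where $\tilde f$ is the unitary Fourier transform of $f$. Put $K=i[H,G]$. Taylor's theorem on each copy gives, for all real $p$,

$$
\big\|e^{ip\widehat H}\widehat Ge^{-ip\widehat H}-\widehat G-p\overline K\big\|\le Cp^2/\sqrt n .
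$$

As $\tilde f$ decays rapidly, every unit vector $v$ satisfies

$$
\|Rv\|\le\eta+C_f\big(\|\overline Kv\|+n^{-1/2}\big),
$$

where $C_f$ depends on $f$ but not on $n$.

Since $\sigma_\star$ commutes with $G$, we have $\operatorname{Tr}\sigma_\star K=0$. Concentration then gives $\|\overline K\Omega\|\to0$. Working copy by copy again, $\|e^{-iu\widehat W}\overline Ke^{iu\widehat W}-\overline K\|\le C|u|/\sqrt n$. Duhamel's formula now yields

$$
\big\|\big(e^{itZ}J-Je^{it\widehat W}\big)\Omega\big\|\le|t|\sup_{|u|\le|t|}\big\|Re^{iu\widehat W}\Omega\big\|\le|t|\big(\eta+\kappa_n(1+|t|)\big), \tag{C1}
$$

where $\kappa_n\to0$ does not depend on $t$. There is no domain issue, because the range of $J$ is a finite-dimensional space of compactly supported functions.

By (C1), the characteristic functions of $Z$ in $J\Omega$ and of $\widehat W$ in $\Omega$ differ by at most its right-hand side. Since $g'$ is smooth and compactly supported, there is a Schwartz function $b$, depending only on $g$, with

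$$
g(y)=g(0)+\int\frac{e^{ity}-1}{it}\,b(t)\,dt .
$$

It follows that $|\operatorname{Tr}\omega_nT-\operatorname{Tr}\omega_ng(\widehat W)|\le\eta\|b\|_1+o(1)$. By Proposition 8,

$$
\limsup_n\operatorname{Tr}\omega_n(\mathbb 1-T)\le\Phi\big(x''/\sqrt{V_\star}\big)+\eta\|b\|_1 .
$$

Let first $\eta\to0$ and then $x''\downarrow x$. ∎

### 3. Hard part: arbitrary free states

Fix $x<x_1<\sqrt{V_\star}\,\Phi^{-1}(\varepsilon)$ and put $\lambda_n=nD_\star+x\sqrt n$. Suppose, for a contradiction, that $D_H^\varepsilon(\mathcal F_n\|\rho^{\otimes n})<\lambda_n$ for infinitely many $n$.

For these $n$, choose a minimising state $\sigma_n\in\mathcal F_n$. Averaging over permutations preserves $\mathcal F_n$ and fixes $\rho^{\otimes n}$. By data processing, we may thus take $\sigma_n$ permutation invariant. It satisfies $\alpha(\sigma_n,\lambda_n)>\varepsilon$.

Let $k=\lceil n^{1/3}\rceil$ and $n'=n-k$. Fix an informationally complete POVM $(N_y)_y$ on $AB$ whose elements are products across $A:B$, with dual frame $(R_y)_y$. Apply it to each of the first $k$ copies. For each outcome string $\mathbf y$ of positive probability, the conditional state $\sigma^{\mathbf y}$ of the other copies lies in $\mathcal F_{n'}$. This holds for both separable and PPT states, because the POVM elements are products.

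After observing $\mathbf y$, we may apply the optimal test for $\sigma^{\mathbf y}$. Under $\rho^{\otimes n}$ the unmeasured copies remain in the state $\rho^{\otimes n'}$. Hence

$$
\varepsilon<\alpha(\sigma_n,\lambda_n)\le\mathbb E_{\mathbf y}\,\alpha(\sigma^{\mathbf y},\lambda_n). \tag{C2}
$$

Next, fix a Hermitian operator $X$. For $j\le k$ let $a_j=\operatorname{Tr}R_{y_j}X$, and for $j>k$ let $a_j$ be the outcome of measuring $X$ on copy $j$. These variables are bounded. For $i\ne j$ we have $\mathbb E[a_ia_j]=\operatorname{Tr}\sigma_nX_iX_j$, which does not depend on the pair. The coefficients in the following combination sum to zero, so

$$
\mathbb E\Big(\frac1k\sum_{j\le k}a_j-\frac1{n'}\sum_{j>k}a_j\Big)^2=O(1/k).
$$

The first average is a function of $\mathbf y$. Thus the variance of $\overline X$ in $\sigma^{\mathbf y}$ has mean $O(1/k)$.

Sum these variances over a basis of Hermitian operators. By Markov's inequality, the sum is at most $k^{-1/2}$ with probability $1-o(1)$. By (C2), one of the outcomes with this property has a conditional state $\omega_{n'}$ such that

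$$
\alpha(\omega_{n'},\lambda_n)\ge\varepsilon-o(1).
$$

Pass to a subsequence along which $n'$ is strictly increasing and the single-copy marginals of $\omega_{n'}$ converge. This subsequence is concentrated. Since $k=o(\sqrt n)$, we have $\lambda_n\le n'D_\star+x_1\sqrt{n'}$ for large $n$. Lemma 9 then gives $\varepsilon\le\Phi(x_1/\sqrt{V_\star})$, which contradicts the choice of $x_1$.

As $x<\sqrt{V_\star}\,\Phi^{-1}(\varepsilon)$ was arbitrary, Theorem 1 follows. ∎

**Proof of Corollary 2.** Every subsequence of $(m_n)_n$ has a further subsequence that is constant or tends to infinity. Along it, apply (2) and the corresponding part of Theorem 1. ∎

## D. States of arbitrary rank

We prove Theorem 3. The objective in (5) is the perspective of the continuous concave function $\theta\mapsto D_\star-D(\theta\|\rho)$ on states supported on $P$. It is therefore continuous and concave in $\sigma$.

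It follows that $\Delta$ is concave and non-decreasing, with $\Delta(0)=0$. By compactness, $\Delta(u)\to0$ as $u\to0$. For $a,u\in[0,1]$, concavity gives

$$
\Delta(a/n)\ge a\,\Delta(1/n),\qquad\Delta(u)\le(1+nu)\,\Delta(1/n). \tag{D1}
$$

### 1. Achievability

For $0<s\le1/2$, let $\mathcal T_s$ be the compact convex set of states $\tau$ supported on $P$ with $\tau\ge sP/d$. Put

$$
M_\tau=\rho^{s/2}\tau^{-s}\rho^{s/2}+(1-r)(\mathbb 1-P).
$$

We have $P\le\tau^{-s}\le(d/s)^sP$, and $(d/s)^s\to1$ as $s\to0$. So there is $s_0>0$ such that $\|M_\tau-\mathbb 1\|\le r$ for all $s\le s_0$ and all $\tau\in\mathcal T_s$.

Given a state $\theta$ supported on $P$, take $\tau=(1-s)\theta+sP/\operatorname{Tr}P\in\mathcal T_s$. It commutes with $\theta$, and

$$
\theta\le\theta\tau^{-s}\le(1-s)^{-s}\theta^{1-s}=\theta-s\,\theta\log\theta+O(s^2).
$$

The remainder is uniform in $\theta$, because $\sqrt\lambda\log^2\lambda$ is bounded on $(0,1]$. In particular, $\theta\tau^{-s}=\theta+O(s)$. Using $\rho^{s/2}=P+\frac s2\log\rho+O(s^2)$, we get

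$$
\operatorname{Tr}\theta\rho^{s/2}\tau^{-s}\rho^{s/2}=\operatorname{Tr}\theta\tau^{-s}+s\operatorname{Tr}\theta\log\rho+O(s^2)\le1-sD(\theta\|\rho)+Cs^2 .
$$

Let $\sigma\in\mathcal F_1$ have leakage $u$. Apply the last estimate to $\theta=\sigma_P$, or to any $\theta$ if $u=1$. By (5) and (D1),

$$
\begin{aligned}
\min_{\tau\in\mathcal T_s}\operatorname{Tr}\sigma M_\tau&\le1-ru-s(1-u)D_\star+s\Delta(u)+Cs^2\\
&\le1-sD_\star+s\Delta(1/n)+Cs^2+u\big(sD_\star+sn\Delta(1/n)-r\big).
\end{aligned}
$$

Choose

$$
s=\frac{\min\{s_0,\ r/(1+D_\star)\}}{\sqrt n+n\Delta(1/n)},
$$

so that the last bracket is non-positive.

The function $\operatorname{Tr}\sigma M_\tau$ is affine in $\sigma$. It is continuous and convex in $\tau$, by operator convexity of $t^{-s}$. The minimax theorem therefore gives a single $\tau\in\mathcal T_s$ with

$$
h(M_\tau)\le1-sD_\star+s\Delta(1/n)+Cs^2 .
$$

By Lemma 5(b),

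$$
D_H^\varepsilon(\mathcal F_n\|\rho^{\otimes n})\ge nD_\star-n\Delta(1/n)-Cns-\ell/s .
$$

With our choice of $s$, this is the right-hand inequality in (6).

### 2. Converse

Let $a=(1-\varepsilon)^2/4$, let $\sigma\in\mathcal F_1$ attain $\Delta(a/n)$, and put $\theta=\sigma_P$. By (5) and (D1), $D(\theta\|\rho)\le D_\star-a\Delta(1/n)$.

Since $\operatorname{Tr}\sigma^{\otimes n}P^{\otimes n}\ge1-a$, the gentle measurement lemma gives $\frac12\|\sigma^{\otimes n}-\theta^{\otimes n}\|_1\le\sqrt a$. Every test with $\operatorname{Tr}\sigma^{\otimes n}T\ge1-\varepsilon$ thus satisfies $\operatorname{Tr}\theta^{\otimes n}T\ge(1-\varepsilon)/2$.

For $s\in(0,1]$, data processing for the Petz–Rényi divergence of order $1+s$ [22] gives

$$
(\operatorname{Tr}\theta^{\otimes n}T)^{1+s}(\operatorname{Tr}\rho^{\otimes n}T)^{-s}\le(\operatorname{Tr}\theta^{1+s}\rho^{-s})^n\le e^{n(sD(\theta\|\rho)+Cs^2)}.
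$$

The last step is Taylor's theorem. Its constant is uniform in $\theta$, because $\lambda\log\lambda$ and $\lambda\log^2\lambda$ are bounded on $(0,1]$. Taking $s=n^{-1/2}$ yields

$$
D_H^\varepsilon(\mathcal F_n\|\rho^{\otimes n})\le nD_\star-a\,n\Delta(1/n)+C\sqrt n,
$$

which is the left-hand inequality in (6). ∎

**Remark.** If $D_\star=\infty$, then by compactness all states in $\mathcal F_1$ have leakage at least some $u_0>0$. Lemma 5(a) with $M=\mathbb 1-r(\mathbb 1-P)$ gives $\operatorname{Tr}\sigma P^{\otimes n}\le(1-ru_0)^n$ for all $\sigma\in\mathcal F_n$. The test $\mathbb 1-P^{\otimes n}$ then shows that $D_H^\varepsilon(\mathcal F_n\|\rho^{\otimes n})=\infty$ for all large $n$.

## E. Further considerations

### 1. Slow convergence for rank-deficient states

We prove Proposition 4(a). In $\mathbb C^2\otimes\mathbb C^k$, let $P$ project onto the span of

$$
v_0=|0,0\rangle,\qquad v_j=\tfrac1{\sqrt2}\big(|0,j\rangle+|1,j-1\rangle\big),\quad j=1,\dots,k-1 .
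$$

Let $\rho$ be any state with support $P$ such that $H=-\log\rho$ satisfies $\langle v_0|H|v_1\rangle<0$.

The components of a product vector $a\otimes b$ outside the support are

$$
\tfrac1{\sqrt2}(a_0b_j-a_1b_{j-1})\quad(1\le j\le k-1),\qquad a_1b_{k-1}. \tag{E1}
$$

Suppose they all vanish. If $a_1\ne0$, then $b_{k-1},\dots,b_0$ vanish in turn. If $a_1=0$, the vector is a multiple of $v_0$. So $|v_0\rangle\langle v_0|$ is the only separable state supported on $P$, and $D_\star=\langle v_0|H|v_0\rangle$.

*Lower bound on $\Delta$.* For small $x>0$, take $a=(1,x)$ and $b=(1,x,\dots,x^{k-1})$. The normalised product state $\sigma$ has leakage at most $x^{2k}$. Its compression is pure, with

$$
D(\sigma_P\|\rho)=D_\star+2\sqrt2\,x\,\langle v_0|H|v_1\rangle+O(x^2).
$$

Hence $\Delta(u)\ge cu^{1/(2k)}$ for small $u$.

*Upper bound on $\Delta$.* For product vectors near $v_0$, normalise $a_0=b_0=1$. If the components (E1) are $O(\sqrt u)$, then $b_j=a_1^j+O(\sqrt u)$ and $a_1^k=O(\sqrt u)$. Away from $v_0$, the leakage of product vectors is bounded below by compactness. Thus every pure product state satisfies

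$$
1-\langle v_0|\sigma|v_0\rangle\le C\,u(\sigma)^{1/k}.
$$

By concavity of $u^{1/k}$, so does every separable state.

For separable $\sigma$ with small leakage $u(\sigma)\le u$, the state $\sigma_P$ is therefore within trace distance $O(u^{1/(2k)})$ of $|v_0\rangle\langle v_0|$. Its entropy is $O(u^{1/k}\log(1/u))$. Hence $\Delta(u)\le Cu^{1/(2k)}$.

We conclude that $n\Delta(1/n)=\Theta(n^{1-1/(2k)})$. This dominates $\sqrt n$ for $k\ge2$, and Theorem 3 completes the proof. ∎

### 2. The axioms do not imply the Gaussian law

We prove Proposition 4(b) with classical bits $x_j\in\{\pm1\}$, viewed as diagonal qubit states.

*The free sets.* For an index set $I$, let $\mathcal G_I$ be the convex cone generated by the functions $\prod_{j\in I}(1+c_jx_j)$ with $|c_j|\le1/3$. Let $\mathcal F_n$ consist of the probability distributions $q$ such that

$$
\mathbb E_q[x_i\,g]\ge0\quad\text{for all }i\text{ and all }g\in\mathcal G_{\{1,\dots,n\}\setminus\{i\}} .
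$$

These sets are closed, convex, and permutation invariant, and they contain the uniform distribution. Setting $c_n=0$ shows closure under partial traces. Closure under tensor products holds because the generators factorise and are positive.

To check Axiom 6′, fix a non-empty set $S\subseteq I$. Average $\prod_{j\in S}(1+\eta_jx_j/3)$ over all signs $\eta_j$ with a prescribed product. This gives $1\pm3^{-|S|}\prod_{j\in S}x_j\in\mathcal G_I$. Hence the constant function $1$ is interior to $\mathcal G_I$. By the definition of the free sets, reweighting a free distribution by an element of $\mathcal G_I$ and summing out $I$ gives a non-negative multiple of a free distribution. So Axiom 6′ holds.

Let $\rho$ have mean $-1/2$. Then $\sigma_\star$ is uniform and $W=\sqrt{V_\star}\,x$, with $\sqrt{V_\star}=\frac12\log3$.

*A free distribution with a heavy lower tail.* Let $p_\theta$ be the i.i.d. distribution on $n$ bits with mean $\theta/\sqrt n$. For fixed $a\in(0,1/3]$, put $\kappa=e^{-a^2/9}$ and

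$$
q_n=\frac{p_a-\kappa\,p_{2a}+\frac13p_{3a}}{4/3-\kappa}.
$$

Consider a product $G_\theta=\prod_j(1+c_j\theta/\sqrt n)$ with at most $n$ factors and $|c_j|\le c$, where $c\in\{1/3,1\}$. The identity $(1+z)(1+3z)=(1+2z)^2-z^2$ gives, for large $n$ and uniformly in the $c_j$,

$$
\sqrt{G_aG_{3a}}\ge e^{-c^2a^2}G_{2a}. \tag{E2}
$$

With $c_j=x_j$ we have $G_\theta=2^np_\theta$. Then (E2) and the arithmetic–geometric mean inequality give

$$
p_a+\tfrac13p_{3a}\ge\tfrac2{\sqrt3}e^{-a^2}p_{2a}\ge p_{2a}.
$$

So $q_n$ is a probability distribution for large $n$.

For a generator $g$ with coefficients $|c_j|\le1/3$, we have $\mathbb E_{p_\theta}[x_ig]=\theta G_\theta/\sqrt n$. Thus $\mathbb E_{q_n}[x_ig]$ is a positive multiple of $G_a-2\kappa G_{2a}+G_{3a}$, which is non-negative by (E2). Hence $q_n\in\mathcal F_n$.

By the central limit theorem and the Taylor expansion of $\Phi$,

$$
\lim_{n\to\infty}q_n\Big(\sum_jx_j\le0\Big)=\frac{\Phi(-a)-\kappa\Phi(-2a)+\frac13\Phi(-3a)}{4/3-\kappa}=\frac12+\frac{a^3/9+O(a^5)}{\sqrt{2\pi}\,(4/3-\kappa)} .
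$$

Fix $a$ small enough that this exceeds $1/2$. The limiting law is continuous, so for some $\beta>0$ the event $\mathcal E=\{\sum_jx_j\le-\beta\sqrt n\}$ has $q_n(\mathcal E)\ge\frac12+\beta$ for all large $n$.

On $\mathcal E$ we have $2^np_\theta\le1$ for $\theta\in\{a,3a\}$, and hence $q_n\le Ce^{nD_\star-\beta\sqrt{nV_\star}}\rho^{\otimes n}$. Any test that accepts $q_n$ with probability at least $1/2$ accepts $q_n$-weight at least $\beta$ inside $\mathcal E$. Therefore

$$
D_H^{1/2}(\mathcal F_n\|\rho^{\otimes n})\le nD_\star-\beta\sqrt{nV_\star}+O(1).
$$

Since $\Phi^{-1}(1/2)=0$, the expansion (4) fails for this family. ∎
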